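\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathcal N}
\newcommand{\Lin}{\operatorname{Lin}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Invariant extension and analytical representation of compatible preference relations with polycyclic and metabelian groups of symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
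\maketitle

\begin{abstract}
A compatible partial preference on a real vector space always extends to a compatible weak preference, which is represented by a step-linear function. We ask when this can be done without breaking the symmetries of the preference. A group has the invariant extension property if it can be done for every linear action of the group and every invariant compatible partial preference. No topology, interior point or bound on the dimension is assumed. We determine all groups with this property among the extensions of abelian groups by virtually polycyclic ones, in particular among polycyclic and metabelian groups, and also among the subgroups of $GL_n(\Z)$. The answer is arithmetic. Modulo a locally finite normal subgroup, each finitely generated subgroup must be built from torsion-free abelian groups of finite rank on which it acts with positive real eigenvalues. Equivalently, no subgroup may map onto a member of one explicit family of groups of plane similarities. For example, the group generated by $x\mapsto x+1$ and $x\mapsto\lambda x$ has the property if and only if $\lambda$ is algebraic and all its conjugates are positive. The proof rests on a dichotomy for the action of the group on the semilattice of open components of the positive cone. We also obtain an invariant version of the representation of partial preferences by families of step-linear functions.
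\end{abstract}

\section{Introduction}

Preference relations in vector optimization and decision theory often come with symmetries. A comparison of two alternatives may be required not to depend on the origin of time, on the initial wealth or on the unit of measurement. When a partial preference is replaced by a complete one in order to scalarize a problem, such requirements should survive.

Without symmetries, scalarization is possible in full generality. Gorokhovik \cite{Gor} described the internal structure of a compatible partial preference on an arbitrary real vector space by the semilattice of open components of its positive cone. He represented compatible weak preferences by step-linear functions, and proved counterparts of the theorems of Szpilrajn and of Dushnik and Miller. The merit of this approach is that the positive cone need not have interior points in any sense. However, the weak preferences it produces need not share any symmetry of the given preference.

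For cones with interior points the theory of invariant scalarization goes back to Krein and Rutman \cite{KR}, who found a common positive eigenfunctional for commuting operators. The groups for which such a functional always exists were studied by Furstenberg \cite{Fur}, Conze and Guivarc'h \cite{CG} and Grigorchuk \cite{Gri}. Related fixed point properties were investigated by Monod \cite{Mon1,Mon2}. An eigenfunctional may vanish on positive vectors, so even when it exists it need not give an extension of the preference. For orders on abstract sets, invariant versions of Szpilrajn's theorem were obtained by Pruss \cite{Pru} for abelian groups and by Caradonna and Chambers \cite{CC} for commuting transformations. Both papers show that extension can fail without commutativity, and the second gives a combinatorial test for an individual relation. Rhemtulla \cite{Rhe} and Formanek \cite{For} proved that one-sided invariant partial orders of torsion-free nilpotent groups extend to invariant linear orders.

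The purpose of this paper is to find which groups of symmetries can always be preserved. We give a complete answer in a class containing all virtually polycyclic and all metabelian groups (Theorem \ref{main}). \emph{A finitely generated group of this class has the invariant extension property if and only if, modulo a locally finite normal subgroup, it has a finite normal series with torsion-free abelian factors of finite rank on which it acts with positive real eigenvalues.} Thus the dividing line is neither commutativity nor growth. The infinite dihedral group fails, while the Baumslag--Solitar groups $BS(1,n)$, $n\ge2$, and many polycyclic groups of exponential growth succeed.

The paper is organized as follows.

Section 2 fixes terminology for preferences, groups and group algebras.

In Section 3 we show that the invariant extension property means that any two nonzero elements of the group algebra with nonnegative coefficients have a common left multiple, with multipliers of the same kind. We also exhibit a family of three-dimensional obstructions.

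Section 4 concerns the internal structure of invariant preferences. Under the eigenvalue condition we prove a dichotomy for a cone generated by finitely many orbits. Either it has a nonnegative eigenfunctional, or it has a real-valued valuation which is equivariant for an affine action of the group on the line.

In Sections 5 and 6 we show that neither alternative can hold for the cone which expresses the absence of a common multiple. The first is excluded by an Artin--Rees argument. The second is excluded by a division algorithm followed by a descent along the line.

Section 7 contains the classification, the analytical representation of invariant partial preferences, and examples.

\section{Preliminaries}

\subsection{Compatible preference relations}

We use the terminology of \cite{Gor}. Let $Y$ be a real vector space. A \emph{compatible partial preference} on $Y$ is a relation $y\prec z\Leftrightarrow z-y\in P$, where the \emph{positive cone} $P$ is an \emph{asymmetric convex cone}. This means that $P$ is closed under addition and multiplication by positive reals, and $0\notin P$. The empty cone is allowed. The \emph{equipotency relation} is $y\sim z\Leftrightarrow z-y\in L_P$, where $L_P:=\{h\mid P+\R h\subset P\}$.

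The preference is \emph{weak} if $Y\setminus(P\cup(-P))$ is a vector subspace, which then equals $L_P$. A preference with positive cone $H$ \emph{regularly extends} $\prec$ if $P\subset H$ and $L_P\subset L_H$.

Consider a linearly ordered family of linear functions on $Y$. Suppose that for every $y$ the members not vanishing at $y$, if there are any, have a least one $\phi_y$, and that every member occurs in this way. Put $u(y):=\phi_y(y)$, and $u(y):=0$ if all members vanish at $y$. Such a function $u$ is called \emph{step-linear}. By \cite[Section 5]{Gor}, compatible weak preferences are exactly those with $P=\{u>0\}$ and $L_P=\{u=0\}$ for a step-linear $u$.

A vector $z\in P$ \emph{majorizes} $y\in P$ if $\mu y\prec z$ for some $\mu>0$. The classes $E_y$ of mutually majorizing vectors are the \emph{open components} of $P$. They form an upper semilattice $\mathcal O(P)$ with $E_y\vee E_z=E_{y+z}$ \cite[Section 3]{Gor}. A vector of $P$ which majorizes all of $P$ is \emph{strongly positive}. It is an order unit of the linear hull $\Lin(P)=P-P$.

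\subsection{Groups and group algebras}\label{groups}

An action on a finite-dimensional real vector space has \emph{positive eigenvalues} if all complex eigenvalues of all elements of the group are positive reals.

\begin{definition}
A group $G$ is \emph{totally positive} if it has normal subgroups $1=G_0\subset G_1\subset\dots\subset G_m=G$ such that each $G_i/G_{i-1}$ is torsion-free abelian of finite rank and $G$ acts on $(G_i/G_{i-1})\otimes\R$, by conjugation, with positive eigenvalues. The sum of the ranks is the \emph{Hirsch length} of $G$. We call $G$ \emph{admissible} if, in addition, it has an abelian normal subgroup with polycyclic quotient.
\end{definition}

Both properties pass to subgroups. Let $A$ be an abelian normal subgroup of a quotient of a totally positive group. Intersecting $A$ with the images of the $G_i$, we see that $A\otimes\R$ is finite-dimensional and that the action on it has positive eigenvalues.

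\begin{lemma}\label{linalg}
Let a solvable group $\Gamma$ act on a finite-dimensional real vector space $V$ with positive eigenvalues. Then

a) the action is triangular in some basis;

b) if $g\in\Gamma$ and the sequence $(g^nv)_{n\in\Z}$ is bounded, then $gv=v$;

c) every nonempty invariant union of rays $\Delta$ which is closed in $V\setminus\{0\}$ contains a common eigenvector of $\Gamma$.
\end{lemma}

\begin{proof}
a) The eigenvalues of each element generate a torsion-free group, so the Zariski closure of each cyclic subgroup is connected. Hence the Zariski closure of the image of $\Gamma$ is connected and solvable. The Lie--Kolchin theorem gives a complex common eigenvector. Its eigenvalues are real, so there is a real one, and we conclude by induction on the dimension.

b) This is seen from the Jordan form of $g$.

c) Let $V_k$ be the first member of the invariant flag which meets $\Delta$, and let $\ell$ be the $k$th coordinate on $V_k$. Then $\ell\circ g=\chi(g)\ell$ with $\chi(g)>0$. By compactness $\|v\|\le c|\ell(v)|$ on $\Delta\cap V_k$ for some $c$. For $v$ in this set apply b) to $\chi(g)^{-1}g$.
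\end{proof}

Let $\R G$ be the real group algebra. By $\Sigma_G$ we denote the set of its nonzero elements with nonnegative coefficients. We say that $G$ \emph{has common multiples} if
\begin{equation}\label{CM}
\text{for all }p,q\in\Sigma_G\text{ there are }a,b\in\Sigma_G\text{ such that }ap=bq.
\end{equation}
In this case $\Sigma_G$ is a left Ore set:
\begin{equation}\label{Ore}
\text{for all }r\in\R G,\ p\in\Sigma_G\text{ there is }s\in\Sigma_G\text{ such that }sr\in\R G\,p.
\end{equation}
Indeed, write $r=q_1-q_2$ with $q_i\in\Sigma_G$, choose $s_i\in\Sigma_G$ with $s_iq_i\in\Sigma_Gp$, and take $s\in\Sigma_Gs_1\cap\Sigma_Gs_2$.

We use the following standard facts (see \cite{MR,Pas}). The group algebra of a group with a finite normal series with torsion-free abelian factors has no zero divisors. Let $U$ be a normal subgroup of $G$ which has common multiples, and suppose that $U$ is abelian or that $\R G$ has no zero divisors. Then the ring of fractions $\Lambda_U:=\Sigma_U^{-1}\R U$ exists, and
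\[
\Sigma_U^{-1}\R G=\bigoplus_{gU\in G/U}g\Lambda_U
\]
is a crossed product, denoted by $\Lambda_U*(G/U)$. A crossed product of a left Noetherian ring with a polycyclic group is left Noetherian. The same holds for a skew polynomial ring, defined by an automorphism, over a left Noetherian ring.

\section{The invariant extension property}

Let $G$ act linearly on $Y$. A compatible partial preference is \emph{invariant} if $y\prec z\Leftrightarrow gy\prec gz$ for all $g\in G$, that is, if $gP=P$. We do not require that $gy\sim y$.

\begin{definition}
A group $G$ has the \emph{invariant extension property} if, for every linear action of $G$ on a real vector space, every invariant compatible partial preference can be regularly extended to an invariant compatible weak preference.
\end{definition}

If $H$ is the positive cone of an invariant weak preference, then $H$, $L_H$ and $-H$ are stable under $\Sigma_G$ and partition $Y$. Hence
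\begin{equation}\label{sign}
\text{for }s\in\Sigma_G\text{ the vectors }y\text{ and }sy\text{ lie in the same one of }H,\ L_H,\ -H.
\end{equation}
For $p,q\in\Sigma_G$ we shall use the invariant convex cone
\[
P_{p,q}:=\Sigma_Gp\ \cup\ (-\Sigma_Gq)\ \cup\ (\Sigma_Gp-\Sigma_Gq)\subset\R G.
\]
It is asymmetric exactly when $p$ and $q$ violate \eqref{CM}.

\begin{theorem}\label{equiv}
A group has the invariant extension property if and only if it has common multiples.
\end{theorem}

\begin{proof}
If $P_{p,q}$ is asymmetric, it has no invariant weak extension, because by \eqref{sign} both $p$ and $q$ would lie in the same part as $1$.

Conversely, assume \eqref{CM}, and let $P$ be an invariant asymmetric convex cone. After passing to $Y/L_P$ it suffices to find any invariant weak extension. By Zorn's lemma $P$ lies in a maximal invariant asymmetric convex cone $H$. If $y\notin H$, the invariant convex cone generated by $H$ and $y$ contains $0$, so $sy\in(-H)\cup\{0\}$ for some $s\in\Sigma_G$. Thus, if $y\notin H\cup(-H)$, there are $p,q\in\Sigma_G$ with $py\in(-H)\cup\{0\}$ and $qy\in H\cup\{0\}$. A common multiple of $p$ and $q$ then annihilates $y$. Consequently
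\[
Y\setminus(H\cup(-H))=\{y\mid sy=0\text{ for some }s\in\Sigma_G\},
\]
and by \eqref{CM} this set is a vector subspace.
\end{proof}

\begin{remark}
If $G$ is amenable and $\R G$ has no zero divisors, then $ap=bq$ has a nonzero solution in $\R G$ by a theorem of Tamari \cite{Tam}. The difficulty in \eqref{CM} lies in the signs of the coefficients.
\end{remark}

\begin{proposition}\label{closure}
Property \eqref{CM} passes to subgroups and quotients. It holds for $G$ if it holds for all finitely generated subgroups of $G$, or for the quotient of $G$ by a locally finite normal subgroup $F$.
\end{proposition}

\begin{proof}
If $p,q$ are supported in a subgroup, restrict $a$ and $b$ to a left coset of it which meets $\supp a$, and translate back. The assertions on quotients and on finitely generated subgroups are immediate. For the last one, lift a solution from $G/F$. Then $ap-bq\in\sum_{f\in F_0}(f-1)\R G$ for a finite subgroup $F_0\subset F$, and we multiply on the left by $\sum_{f\in F_0}f$.
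\end{proof}

For $\zeta\in\C\setminus[0,\infty)$ let $S_\zeta$ be the group of transformations of $\C$ generated by $z\mapsto z+1$ and $z\mapsto\zeta z$. We call it a \emph{spiral group}. The powers of $\zeta$ do not lie in an open half-plane with $0$ on its boundary, so
\begin{equation}\label{root}
\zeta\text{ is a root of a nonzero polynomial with nonnegative coefficients.}
\end{equation}
The group $S_{-1}$ is infinite dihedral, and the role of reflections as an obstruction was noticed in \cite{Pru}.

\begin{proposition}\label{spiral}
No spiral group has the invariant extension property.
\end{proposition}

\begin{proof}
Let $Y$ be the three-dimensional space of real affine functions on $\C$, and let $P$ consist of the positive constants. By \eqref{root} an element of $\Sigma_{S_\zeta}$ annihilates the function $y(z)=\operatorname{Re}z$. In an invariant weak extension $H$ we would have $y\in L_H$ by \eqref{sign}. The translate $y+1$ would also lie in $L_H$. Hence $1\in L_H$, although $1\in P\subset H$.
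\end{proof}

\section{The internal structure of invariant partial preferences}

We begin with preferences which have a strongly positive vector. The next statement is a form of the fixed ray property studied in \cite{Fur,CG,Gri}. We prove it for the groups that we need.

\begin{proposition}\label{ray}
Let $G$ be totally positive, and let $P$ be an invariant asymmetric convex cone with a strongly positive vector $f$. Then there is a nonzero linear function $\phi$ on $\Lin(P)$ such that $\phi\ge0$ on $P$ and $\phi\circ g=\chi(g)\phi$, where $\chi:G\to(0,\infty)$ is a homomorphism.
\end{proposition}

\begin{proof}
The linear functions on $\Lin(P)$ which are nonnegative on $P$ form a cone. It is nonzero by the Hahn--Banach theorem, and its base $\{\phi\mid\phi(f)=1\}$ is compact for pointwise convergence. Choose a minimal nonzero closed invariant convex subcone $K$. Let $\Gamma$ be the group of transformations of $K$ generated by $G$ and the group $Z$ of positive scalars. We must show that $\Gamma=Z$.

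By the Schauder--Tychonoff theorem each $g\in\Gamma$ has an eigenvector in every nonzero closed convex subcone which it preserves. By compactness its eigenvalues on $K$ are bounded away from $0$ and $\infty$. Let $A\supset Z$ be a maximal abelian normal subgroup of $\Gamma$. On a minimal nonzero closed convex $A$-invariant subcone, $A$ acts by a character $\theta$.

For $g\in\Gamma$ the conjugate characters $\theta^{g^n}$ also belong to eigenvectors in $K$. So the sequence $\log\theta^{g^n}-\log\theta$, $n\in\Z$, is bounded in the finite-dimensional space $\Hom(A/Z,\R)$. Its consecutive differences form a bounded orbit of $g$. They are constant by Lemma \ref{linalg} b), and hence zero. Thus $\theta$ is $\Gamma$-invariant. By minimality $A$ acts on all of $K$ by $\theta$, that is, $A=Z$.

If $\Gamma\ne Z$, let $B/Z$ be the last nontrivial term of the derived series of $\Gamma/Z$. For $g,h\in B$ the commutator $[g,h]$ is a scalar, and multiplication by it permutes the eigenvalues of $g$ on $K$. So this scalar is $1$. Then $B$ is abelian and normal, contrary to the maximality of $A$.
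\end{proof}

If there is no strongly positive vector, the semilattice of open components has no greatest element. The following theorem treats this case.

\begin{theorem}\label{semilattice}
Let $G$ be a finitely generated totally positive group, and let $A_0$ be a normal subgroup with $G/A_0$ polycyclic. Let $G$ act on a nonempty upper semilattice $S$ which is generated by finitely many orbits and has no greatest element. Suppose that
\begin{equation}\label{between}
ax\le x\vee a^nx\qquad(a\in A_0,\ x\in S,\ n\ge1).
\end{equation}
Then there are an action of $G$ on $\R$ by increasing affine maps, among which is a nontrivial translation, and a map $\nu:S\to[-\infty,\infty)$, not identically $-\infty$, such that
\[
\nu(x\vee y)=\max\{\nu(x),\nu(y)\},\qquad \nu(gx)=g\,\nu(x).
\]
\end{theorem}

Here and below, increasing bijections of $\R$ are understood to fix $-\infty$.

\begin{proof}
Let $e$ be the join of representatives of the generating orbits. An element $f$ is the greatest one if and only if $f\vee e=f$ and $f$ is fixed by a finite generating set of $G$. These are finitely many equations. So Zorn's lemma gives an invariant congruence which is maximal subject to the quotient having no greatest element. We replace $S$ by this quotient. Now
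\begin{equation}\label{just}
\text{every proper invariant quotient of }S\text{ has a greatest element.}
\end{equation}
The image $\Gamma$ of $G$ in the automorphism group of $S$ is nontrivial and solvable. Let $A\ne1$ be a maximal abelian normal subgroup of $\Gamma$. For a nonempty finite $F\subset A$ write $Fx:=\bigvee_{a\in F}ax$.

\emph{Step 1.} The relation ``$x\le Fy$ and $y\le Fx$ for some $F$'' is an invariant congruence which identifies $x$ with $ax$ for $a\in A$. By \eqref{just} there is $f\in S$ such that every $x\in S$ lies below some $Ff$. Since $A$ is normal, every $gf$ has the same property.

Let $A'$ be the intersection of $A$ with the image of $A_0$. The group $A/A'$ is finitely generated and $A\otimes\R$ is finite-dimensional. So there is a finitely generated $A_1\subset A$ such that $A=A_1A'$ and $A/A_1$ is a torsion group. The orbit $A_1f$ has no upper bound. Indeed, by \eqref{between} such a bound would also bound $Af$, and hence all of $S$.

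\emph{Step 2.} Let $\Delta$ be the set of nonzero $\tau\in\Hom(A,\R)$ such that
\[
f\le Ff\ \Longrightarrow\ \max\tau(F)\ge0.
\]
We claim that $\Delta\ne\varnothing$. Suppose otherwise, and fix a Euclidean norm on $A\otimes\R$. By compactness there are finitely many relations $f\le F_jf$ and a number $\delta>0$ such that every $\tau$ of norm $1$ satisfies $\max\tau(F_j)\le-\delta$ for some $j$. Let $A_2$ be generated by $A_1$ and the $F_j$. If $a\in A_2$ has sufficiently large norm, then for some $j$ all elements of $aF_j$ have norm at most $\|a\|-\delta/2$, and $af\le aF_jf$. By iteration, $A_2f$ is bounded by $Ff$, where $F$ is the finite set of elements of $A_2$ in a fixed ball. This contradicts Step 1.

For $\tau\ne0$ let $\N_\tau$ be the set of join-preserving maps $\nu:S\to[-\infty,\infty)$, not identically $-\infty$, such that $\nu(ax)=\nu(x)+\tau(a)$ for $a\in A$. Each of them is finite at every $gf$. If $\N_\tau\ne\varnothing$, then clearly $\tau\in\Delta$. Conversely, for $\tau\in\Delta$ the map
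\[
x\mapsto\inf\{\max\tau(F)\mid x\le Ff\}
\]
vanishes at $f$ and belongs to $\N_\tau$. This description shows that $\Delta$ is $\Gamma$-invariant. By Lemma \ref{linalg} c) there are $\tau\in\Delta$ and a homomorphism $\lambda:\Gamma\to(0,\infty)$ with $\tau(gag^{-1})=\lambda(g)\tau(a)$.

Put $\N:=\N_\tau$. The maps $\Phi_g\nu:=\lambda(g)^{-1}\nu\circ g$, as well as addition of constants, are automorphisms of $\N$ for the pointwise order. By Step 1 there are constants $c_x,c_g$, independent of $\nu\in\N$, such that
\begin{equation}\label{harnack}
\nu(x)\le\nu(f)+c_x,\qquad|\nu(gf)-\nu(f)|\le c_g.
\end{equation}

\emph{Step 3.} We show that $\ker\lambda=A$. The relation ``$\nu(x)=\nu(y)$ for all $\nu\in\N$'' is an invariant congruence. Its quotient has no greatest element, because each $\nu$ is unbounded above on $Af$. By \eqref{just}, $\N$ separates the points of $S$. Hence $\tau$ is injective on $A$, and $A$ is central in $\ker\lambda$.

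If $\ker\lambda\ne A$, let $B/A$ be the last nontrivial term of the derived series of $(\ker\lambda)/A$. For $g,h\in B$ we have $[g,h]\in A$ and $[g^n,h^n]=[g,h]^{n^2}$. The set $\N$ is stable under composition with $g^{\pm1}$ and $h^{\pm1}$. Applying \eqref{harnack} once for each letter of $[g^n,h^n]$, we get
\[
n^2|\tau([g,h])|=|\nu([g^n,h^n]f)-\nu(f)|\le4cn
\]
with $c$ independent of $n$. So $[g,h]=1$, and $B$ contradicts the maximality of $A$.

\emph{Step 4.} If $\Gamma=A$, any $\nu\in\N$ is as required. Otherwise choose $t\in\Gamma$ with $\lambda(t)>1$, and put
\[
r:=c_t/(\lambda(t)-1),\qquad \N^r:=\{\nu\in\N\mid|\nu(f)|\le r\}.
\]
By \eqref{harnack} the nonempty set $\N^r$ is mapped into itself by $\Phi_t$, contains all fixed points of $\Phi_t$, and contains its own pointwise supremum $\nu_0$. The sequence $\Phi_t^n\nu_0$ decreases, and its limit $\nu_*\in\N^r$ is the greatest fixed point of $\Phi_t$.

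Let $g\in\Gamma$. By Step 3, $[g,t]\in A$, so $\Phi_g\Phi_t$ and $\Phi_t\Phi_g$ differ by an additive constant. Moreover $\Phi_t(\nu+c)=\Phi_t\nu+c/\lambda(t)$ and $\lambda(t)\ne1$. Hence for a suitable constant $c$ the order automorphism $\Phi_g+c$ commutes with $\Phi_t$, and therefore fixes $\nu_*$. This means that $\nu_*(gx)=\lambda(g)(\nu_*(x)-c)$ for all $x$. Since $\nu_*$ takes more than one finite value, the affine map on the right is uniquely determined by $g$. We obtain an action of $\Gamma$ on $\R$ in which $A$ acts by the translations $\tau(a)$.
\end{proof}

\begin{remark}
The argument with balls in Step 2 is due to Bieri and Strebel \cite{BS}. For joint eigenvectors of nilpotent groups in idempotent spaces, a related problem, see Litvinov, Maslov and Shpiz \cite{LMS}.
\end{remark}

Suppose that $G$ acts linearly on $J$ and acts on $\R$ by increasing affine maps. An \emph{equivariant valuation} on $J$ is a map $\nu:J\to[-\infty,\infty)$ such that
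\[
\nu(0)=-\infty,\quad\nu(\mu y)=\nu(y)\ \ (\mu\in\R\setminus\{0\}),\quad\nu(y+z)\le\max\{\nu(y),\nu(z)\},\quad\nu(gy)=g\,\nu(y).
\]
As usual, $\nu(z)<\nu(y)$ implies $\nu(y+z)=\nu(y)$.

\begin{theorem}\label{dichotomy}
Let $G$ be a finitely generated admissible group, and let $P$ be a nonempty invariant asymmetric convex cone generated by finitely many orbits. Then at least one of the following holds.

(I) There is a nonzero linear function $\phi$ on $\Lin(P)$, nonnegative on $P$, such that $\phi\circ g=\chi(g)\phi$ for a homomorphism $\chi:G\to(0,\infty)$.

(II) There are an action of $G$ on $\R$ by increasing affine maps, including a nontrivial translation, and an equivariant valuation $\nu$ on $\Lin(P)$, not identically $-\infty$ on $P$, such that $\nu(y+z)=\max\{\nu(y),\nu(z)\}$ for all $y,z\in P$.
\end{theorem}

\begin{proof}
Let $A_0$ be an abelian normal subgroup with polycyclic quotient. The set
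\[
P':=\{y\in\Lin(P)\mid sy\in P\text{ for some }s\in\Sigma_{A_0}\}
\]
is an invariant asymmetric convex cone containing $P$. The open components of $P'$ which meet $P$ form a subsemilattice $S\subset\mathcal O(P')$ generated by finitely many orbits. For $a\in A_0$ we have
\[
(1+a+\dots+a^{n-1})(1+a^n-a)=1+\sum_{n<k<2n}a^k\in\Sigma_{A_0}.
\]
Hence $y+a^ny-ay\in P'$ for $y\in P$, which gives \eqref{between}.

Every vector of $P'$ is a difference of two vectors of $P$, and so is majorized by a vector of $P$. Therefore, if $S$ has a greatest element, $P'$ has a strongly positive vector, and Proposition \ref{ray} gives (I).

Otherwise take the map of Theorem \ref{semilattice}, and regard it as a function $\nu$ on $P$. Extend it to $\Lin(P)$ by
\[
\nu(y):=\inf\{\nu(z)\mid z\in P,\ z+y\in P',\ z-y\in P'\}.
\]
For $y\in P$ this is the old value, since $z=2y$ is allowed and every allowed $z$ majorizes $y$. The nontrivial translation gives $\nu(0)=-\infty$. The other properties in (II) follow directly from the formula.
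\end{proof}

\section{Eigenfunctionals on left ideals}

In this section we exclude alternative (I) for the cones $P_{p,q}$. The group algebra of an admissible group need not be Noetherian, but inverting positive elements repairs this. The use of Kummer theory below parallels Segal's work \cite{Seg} on faithful prime ideals.

\begin{lemma}\label{noeth}
If $A$ is a torsion-free abelian group of finite rank, then $\Lambda_A$ is Noetherian. If $U$ is an admissible group which has common multiples, then $\Lambda_U$ is left Noetherian.
\end{lemma}

\begin{proof}
By Cohen's theorem it suffices to show that each prime ideal $\mathfrak p$ of $\Lambda_A$ is finitely generated. Embed the $\R$-algebra $\Lambda_A/\mathfrak p$ in an algebraically closed field $\Omega\supset\C$. Let $\pi:A\to\Omega^*$ be the resulting homomorphism, and put $B:=\pi^{-1}(\C^*)$. The group $A/B$ is torsion-free. By \eqref{root}, $\pi(B)\subset(0,\infty)$.

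Extend $\pi|_B$ to a homomorphism $\chi$ from $A$ to the divisible group $(0,\infty)$. Using the automorphism $a\mapsto\chi(a)^{-1}a$ of $\Lambda_A$, we may assume that $\pi(B)=1$. The identity
\[
b-1=(1+b+\dots+b^{n-1})^{-1}(b^n-1)
\]
and the finiteness of the rank show that the elements $b-1$, $b\in B$, generate a finitely generated ideal. The quotient by it is $\Lambda_{A/B}$. So we may assume that $B=1$.

Choose a finitely generated $A_1\subset A$ of full rank, and put $F:=\C(\pi(A_1))$. The group $F^*/\C^*$ is free abelian, as it embeds in the divisor group of a normal projective model of $F$. The group $A_2:=\pi^{-1}(F^*)$ embeds in it and has finite rank, so $A_2$ is finitely generated. Each $\pi(a)$ is a radical over $F$, and $F$ contains all roots of unity. Hence elements from different cosets of $A_2$ give eigenvectors of the absolute Galois group of $F$ with different characters, and these are linearly independent over $F$. It follows that $\mathfrak p$ is generated by its intersection with the Noetherian ring $\R A_2$.

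For the second assertion let $A$ be an abelian normal subgroup of $U$ with $U/A$ polycyclic. Every left ideal of $\Lambda_U$ is generated by its intersection with the left Noetherian subring $\Lambda_A*(U/A)$.
\end{proof}

The next lemma is a variant of the local finiteness theorems of Musson \cite{Mus} and Donkin \cite{Don} for polycyclic groups.

\begin{lemma}\label{essential}
Let $G$ be admissible, and let $M$ be a finitely generated $\R G$-module. Suppose that a fixed vector $e\ne0$ lies in every nonzero submodule of $M$. Then $M$ is finite-dimensional, and $G$ acts on it with positive eigenvalues.
\end{lemma}

\begin{proof}
Choose a series of normal subgroups $1=B_0\subset B_1\subset\dots\subset B_k=G$ with abelian factors and with $G/B_1$ polycyclic. By descending induction on $i$ we prove the conclusion for every nonzero finitely generated submodule on which $B_i$ acts trivially. For $i=k$ the only such submodule is $\R e$.

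Let $M'$ be such a submodule for $B_{i-1}$, and put $A:=B_i/B_{i-1}$. The ring $\Lambda_A$ is Noetherian. This follows from Lemma \ref{noeth} if $i=1$, and from finite generation of $A$ if $i>1$. The vectors of $M'$ annihilated by an element of $\Sigma_A$ form a submodule not containing $e$. So $M'$ embeds in $M'':=\Sigma_A^{-1}M'$, a finitely generated module over the left Noetherian ring $\Lambda_A*(G/B_i)$.

Let $\mathfrak a\subset\Lambda_A$ be generated by the elements $a-1$, $a\in A$. The ring $(\bigoplus_n\mathfrak a^n)*(G/B_i)$ is left Noetherian, and $\bigoplus_n\mathfrak a^nM''$ is finitely generated over it. Hence the graded submodule $\bigoplus_n(\R e\cap\mathfrak a^nM'')$ is finitely generated. As $\mathfrak ae=0$, this forces $e\notin\mathfrak a^nM''$ for large $n$. Then $M'\cap\mathfrak a^nM''=0$. So every product of $n$ elements $a-1$ annihilates $M'$, and the inverses of elements of $\Sigma_A$ act on $M'$ as elements of $\R A$. Thus $M'=M''$, and it is a Noetherian $\R G$-module.

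Let $M_j\subset M'$ be the submodule annihilated by $\mathfrak a^j$, so that $M_n=M'$. The induction hypothesis applies to $M_1$. For $j\ge1$ the map $y\mapsto(a\mapsto ay-y)$ embeds $M_{j+1}/M_j$ equivariantly in
\[
\Hom(A,M_j/M_{j-1})=(A\otimes\R)^*\otimes(M_j/M_{j-1}).
\]
Hence all these factors are finite-dimensional and have positive eigenvalues.
\end{proof}

\begin{proposition}\label{eigen}
Let $G$ be admissible, and let $J$ be a left ideal of $\R G$ which meets $\Sigma_G$. Let $\chi:G\to(0,\infty)$ be a homomorphism, extended linearly to $\R G$. Then every linear function $\phi$ on $J$ with $\phi(gx)=\chi(g)\phi(x)$ is a scalar multiple of $\chi|_J$.
\end{proposition}

\begin{proof}
Using the automorphism $g\mapsto\chi(g)^{-1}g$, we may assume that $\chi=1$ on $G$. Let $\phi\ne0$. In $\R G/\ker\phi$ the elements $x\in J$ with $\phi(x)=1$ define a fixed vector $e$. Factor out a maximal submodule not containing $e$, and let $v$ be the image of $1$ in the quotient $M$. Then $xv=\phi(x)e$ for $x\in J$.

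By Lemmas \ref{essential} and \ref{linalg} a), $G$ acts on $M$ by triangular matrices with positive diagonal. So an element $p\in J\cap\Sigma_G$ acts invertibly. From $pv=\phi(p)e$ and $pe=\chi(p)e$ we get $v=\kappa e$ for a real $\kappa$. Hence $\phi(x)=\kappa\chi(x)$.
\end{proof}

\section{Equivariant valuations and common multiples}

We turn to alternative (II). Up to Theorem \ref{positive} we make the following assumptions. The group $G$ is finitely generated and admissible. It acts on $\R$ by increasing affine maps, including a nontrivial translation. All its subgroups of smaller Hirsch length have common multiples.

Denote by $\lambda(g)$ the slope of $g$, by $N$ the kernel of the action, by $T$ the kernel of $\lambda$, and by $G_\gamma$ the stabilizer of $\gamma\in\R$. The group $T/N$ is a nontrivial subgroup of $\R$, and $G_\gamma\cap T=N$. So $N$ and all $G_\gamma$ have smaller Hirsch length than $G$, and so has $T$ unless $T=G$.

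For $x\in\R G$ put
\[
\bar x(\gamma):=\max\{g\gamma\mid g\in\supp x\},\qquad\bar0:=-\infty.
\]
For $x\ne0$ this is an increasing homeomorphism of $\R$. We have
\begin{equation}\label{bar}
\overline{x+y}\le\max\{\bar x,\bar y\},\qquad\overline{xy}=\bar x\circ\bar y.
\end{equation}
For the equality, take the part of $y$ attaining the maximum at $\gamma$ and the part of $x$ attaining it at $\bar y(\gamma)$. Their product is nonzero, and no other terms of $xy$ reach the value $\bar x(\bar y(\gamma))$.

Let $\nu$ be an equivariant valuation on a left ideal $J\subset\R G$. Then $\nu(bx)\le\bar b(\nu(x))$ for $b\in\R G$ and $x\in J$. Call $x\in J$ \emph{exact} if
\[
\nu(x)>-\infty\quad\text{and}\quad\nu(sx)=\bar s(\nu(x))\ \text{ for all }s\in\Sigma_G.
\]
If $x$ is exact, so is $sx$ for $s\in\Sigma_G$. If $x$ is exact and $\nu(z)<\nu(x)$, then $x+z$ is exact and has the same value as $x$. Call $\beta\in\R$ a \emph{bound} for $\nu$ if
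\[
\nu(x)\le\bar x(\beta)\quad\text{for all exact }x\in J.
\]
One may think of a bound as a candidate for the value of $\nu$ at $1$, which need not belong to $J$. We shall prove that bounds exist, and then show how to lower them.

We need a version of the division algorithm for Gr\"obner bases. Let $B=\Lambda*Q$, where $\Lambda$ is left Noetherian and $Q$ is a finitely generated subgroup of $\R$, whose elements we call \emph{weights}. The \emph{leading term} of $x\ne0$ is its nonzero homogeneous component of greatest weight. Choose a basis of $Q$ consisting of positive numbers. Let $Q^+$ be the monoid it generates, and put $B^+:=\Lambda*Q^+$. Each element of $B$ is brought into $B^+$ by left multiplication by a homogeneous unit.

\begin{lemma}\label{division}
Every left ideal $I\subset B$ contains elements $j_1,\dots,j_k$, with leading terms $e_1,\dots,e_k\in\Lambda$, having the following property. Let $x\in I\cap B^+$ have leading term $hy$, where $h$ is a homogeneous unit and $y\in\Lambda$. Then $y\in\sum_{i\in K}\Lambda e_i$, where $K:=\{i\mid hj_i\in B^+\}$.
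\end{lemma}

\begin{proof}
The ring $B^+$ is an iterated skew polynomial ring, and so is left Noetherian. Hence the left ideal generated by the leading terms of $I\cap B^+$ is generated by the leading terms of finitely many elements of $I\cap B^+$. Write these elements as $h_ij_i$, with homogeneous units $h_i$ chosen so that the leading term $e_i$ of $j_i$ has weight $0$. Then $hy=\sum b_i'h_ie_i$, where $b_i'\in B^+$ is homogeneous of the same weight as $hh_i^{-1}$. If $b_i'\ne0$, this weight lies in $Q^+$, so $i\in K$. Finally, $h^{-1}b_i'h_i\in\Lambda$.
\end{proof}

For \emph{any} expression $y=\sum_{i\in K}b_ie_i$ with $b_i\in\Lambda$, the element
\begin{equation}\label{reduce}
x':=x-h\sum_{i\in K}b_ij_i
\end{equation}
lies in $I\cap B^+$, and is zero or has a leading term of smaller weight. Since $Q^+$ has finitely many elements below any number, repeating this reduction leads to $0$.

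\begin{proposition}\label{bounded}
Every equivariant valuation $\nu$ on a left ideal $J\subset\R G$ has a bound.
\end{proposition}

\begin{proof}
Put $U:=N$ if $T=G$, and $U:=T$ otherwise. Let $B:=\Lambda_U*(G/U)$ and $I:=\Sigma_U^{-1}J$. By Lemma \ref{noeth}, $\Lambda_U$ and $\Lambda_N$ are left Noetherian.

The formula $\overline{s^{-1}x}:=\bar s^{-1}\circ\bar x$ extends our notation to $B$ and preserves \eqref{bar}. The function $\bar x$ is the maximum of the corresponding functions of the homogeneous components of $x$. If $x\ne0$ involves only elements of $T$, then $\bar x$ is a translation, whose signed length we denote by $\deg x$. We set $\deg0:=-\infty$. For $x\in I$ put
\[
\tilde\nu(x):=\inf\{\bar s^{-1}(\nu(sx))\mid s\in\Sigma_U,\ sx\in J\}.
\]
The expression in braces does not increase when $s$ is replaced by an element of $\Sigma_Us$. Since $U$ has common multiples, $\tilde\nu(x+y)\le\max\{\tilde\nu(x),\tilde\nu(y)\}$. For $b\in B$, writing $bs^{-1}=s_1^{-1}b_1$ with $s_1\in\Sigma_U$ and $b_1\in\R G$, we obtain $\tilde\nu(bx)\le\bar b(\tilde\nu(x))$. On exact elements $\tilde\nu=\nu$. So it suffices to find $\beta$ such that
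\begin{equation}\label{goal}
\tilde\nu(x)\le\bar x(\beta)\qquad(x\in I).
\end{equation}

\emph{Case 1: $T=G$.} Take translation lengths as weights, so that $\deg x$ is the weight of the leading term. The reductions \eqref{reduce} show that
\begin{equation}\label{standard}
\text{every }x\in I\text{ equals }\sum b_ij_i\text{ with }b_i\in B,\ \deg b_i\le\deg x.
\end{equation}
This is obtained first for $x\in B^+$, and then for all $x$ by a left translation. Thus \eqref{goal} holds for any real $\beta\ge\max_i\tilde\nu(j_i)$.

\emph{Case 2: $T\ne G$.} We first prove that for any $e_1,\dots,e_k\in\Lambda_T$ there is $c\in\R$ such that
\begin{equation}\label{AR}
\text{every }y\in\sum\Lambda_Te_i\text{ equals }\sum b_ie_i\text{ with }b_i\in\Lambda_T,\ \deg b_i\le\deg y+c.
\end{equation}
After clearing denominators we may assume that $e_i\in\R T_0$, where $N\subset T_0\subset T$ and $T_0/N$ is finitely generated. The proof of \eqref{standard} applies to the left ideal generated by the $e_i$ in $\Lambda_N*(T_0/N)$. Expressing the resulting elements $j_l$ through the $e_i$, we find a constant $c$ which serves for all $y\in\sum\R T_0e_i$. For general $y$ choose $s\in\Sigma_T$ with $sy\in\sum\R Te_i$. Decomposing along the left cosets of $T_0$, we get $sy=\sum g_ly_l$ with $y_l\in\sum\R T_0e_i$ and $\deg(g_ly_l)\le\deg(sy)$. This gives \eqref{AR}.

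Now apply Lemma \ref{division} to $I\subset\Lambda_T*(G/T)$, with the numbers $\log\lambda(g)$ as weights. Choose $c$ so that \eqref{AR} holds for every subfamily of $e_1,\dots,e_k$. Write $j_i=e_i+r_i$. All terms of $r_i$ have slope less than $1$, so $\bar r_i(\beta)-\beta\to-\infty$ as $\beta\to+\infty$. Fix $\beta$ so large that
\[
\bar r_i(\beta)\le\beta-c\quad\text{and}\quad\tilde\nu(j_i)\le\beta-c\quad\text{for all }i.
\]
Let $x\in I\cap B^+$ have leading term $hy$ with $h\in G$. Perform the reduction \eqref{reduce} with the $b_i$ supplied by \eqref{AR}. Then
\[
\overline{hb_i}(\beta-c)\le h(\beta+\deg y)=\overline{hy}(\beta)\le\bar x(\beta).
\]
It follows that $\tilde\nu(x-x')\le\bar x(\beta)$. Since $x'=(x-hy)-\sum hb_ir_i$, it also follows that $\overline{x'}(\beta)\le\bar x(\beta)$. Induction on the leading weight proves \eqref{goal} on $I\cap B^+$. Both sides of \eqref{goal} are equivariant, so it holds on $I$.
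\end{proof}

\begin{proposition}\label{descent}
Let $\beta$ be a bound for $\nu$, and suppose that $\nu(p)<\bar p(\beta)$ for some $p\in J\cap\Sigma_G$. Then $\nu$ has a bound $\alpha<\beta$.
\end{proposition}

\begin{proof}
Put $C:=G_\beta$. Among the $g\in\supp p$ with $g\beta=\bar p(\beta)$ choose one of least slope, and replace $p$ by $g^{-1}p$. Then
\[
p=p_0+p',\quad p_0\in\Sigma_C,\quad\overline{p'}(\beta)<\beta,\quad\nu(p)<\beta,
\]
and $\bar p_0(\gamma)=\gamma$ for $\gamma\le\beta$. Choose a real $\alpha<\beta$ with $\overline{p'}(\beta)\le\alpha$ and $\nu(p)\le\alpha$.

Suppose that $\alpha$ is not a bound, so that some exact $x$ satisfies
\begin{equation}\label{bad}
\bar x(\alpha)<\nu(x).
\end{equation}
By the \emph{levels} of $x$ we mean those numbers $g\beta$, $g\in\supp x$, which are at least $\nu(x)$. There is at least one, since $\beta$ is a bound. Among the exact $x$ satisfying \eqref{bad} choose one with the fewest levels. After a left translation $\bar x(\beta)=\beta$. Write
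\[
x=x_0+x',\qquad0\ne x_0\in\R C,\qquad\overline{x'}(\beta)<\beta.
\]
By \eqref{Ore} for $C$ there are $a\in\Sigma_C$ and $b\in\R C$ with $ax_0=bp_0$.

Assume first that $\nu(x)=\beta$. Then $\nu(bp)<\beta=\nu(ax)$, so $z:=ax-bp$ is exact and $\nu(z)=\beta$. But $z=ax'-bp'$, whence $\bar z(\beta)<\beta$. This is impossible, and therefore $\nu(x)<\beta$.

Multiplication by $a$ may create new levels, so we pass to a suitable multiple of $a$. Translating $a$ and $b$ on the left by an element of $C$, we make the least slope in $\supp a$ equal to $1$. Elements of $C$ of slope $1$ lie in $N$. So in $\Lambda_N*(C/N)$ we have $a=a_0(1-d)$, where $a_0\in\Sigma_N$ and all terms of $d$ have slope greater than $1$. Clearing denominators in
\[
(1+d+\dots+d^{n-1})a_0^{-1}\cdot a=1-d^n,
\]
we obtain $m=m_0+m_1\in\R C\,a$, where $m_0\in\Sigma_N$ and all slopes in $\supp m_1$ are as large as we please. An element of $C$ of large slope moves a given point below $\beta$ far to the left. Hence we can arrange that
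\begin{equation}\label{far}
\bar m_1(\nu(x))<\nu(x),\qquad\bar m_1\bigl(\overline{x'}(\beta)\bigr)<\nu(x).
\end{equation}
We have $mx_0=b'p_0$ for some $b'\in\R C$. Both $\bar m$ and $\bar p_0$ are the identity below $\beta$, so
\begin{equation}\label{small}
\overline{b'}(\alpha)=\overline{b'p_0}(\alpha)=\overline{mx_0}(\alpha)=\bar x_0(\alpha)<\nu(x).
\end{equation}

Consider $x_1:=mx-b'p\in J$. It has the two expressions
\[
x_1=m_0x+(m_1x-b'p)=m_0x'+(m_1x'-b'p').
\]
The element $m_0x$ is exact with value $\nu(x)$. By \eqref{far} and \eqref{small} the first bracket has a smaller value. So $x_1$ is exact and $\nu(x_1)=\nu(x)$. By the same inequalities the second bracket $w$ satisfies $\bar w(\beta)<\nu(x)$. Since $N$ acts trivially on $\R$, it follows that $x_1$ satisfies \eqref{bad}, and that each of its levels is a level of $x$ different from $\beta$. This contradicts the choice of $x$.
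\end{proof}

\begin{theorem}\label{positive}
Every admissible group has common multiples.
\end{theorem}

\begin{proof}
We use induction on the Hirsch length, the trivial group being obvious. We may assume that $G$ is finitely generated. Suppose that $p,q\in\Sigma_G$ violate \eqref{CM}. Apply Theorem \ref{dichotomy} to $P=P_{p,q}$, whose linear hull is the left ideal $J=\R G\,p+\R G\,q$.

In case (I), Proposition \ref{eigen} gives $\phi=\kappa\chi$ with $\kappa\ne0$. This is incompatible with $\phi(p)\ge0\ge\phi(q)$.

In case (II), every $x\in P$ with $\nu(x)>-\infty$ is exact, and such elements exist. The set of bounds is therefore bounded below. It is closed, and by Proposition \ref{bounded} it is nonempty. Let $\beta$ be the least bound. By Proposition \ref{descent}, $\nu(p)\ge\bar p(\beta)$ and $\nu(q)\ge\bar q(\beta)$. Thus $p$ and $-q$ are exact, and both inequalities are equalities.

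Left translations of $p$ and $q$ do not change $P$, so we may assume that $\bar p(\beta)=\bar q(\beta)=\beta$. Let $p_0,q_0\in\Sigma_{G_\beta}$ be the parts of $p,q$ supported in $G_\beta$. By induction there are $a,b\in\Sigma_{G_\beta}$ with $ap_0=bq_0$. The element $x:=ap-bq\in P$ satisfies
\[
\nu(x)=\max\{\nu(ap),\nu(-bq)\}=\beta,\qquad\bar x(\beta)<\beta.
\]
This contradicts the fact that $\beta$ is a bound.
\end{proof}

\begin{remark}
The division into cases (I) and (II) is a noncommutative relative of the criterion of Einsiedler, Mouat and Tuncel \cite{EMT}. They test whether a module of vectors of Laurent polynomials contains a positive element by evaluating at positive points and passing to initial forms.
\end{remark}

\section{Extension of invariant partial preferences by invariant weak preferences}

We can now prove the main result. Its hypothesis holds for all virtually polycyclic groups and all metabelian groups.

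\begin{theorem}\label{main}
Let $G$ be a group each finitely generated subgroup of which has an abelian normal subgroup with virtually polycyclic quotient. Then the following statements are equivalent:
\begin{itemize}
\item[(i)] $G$ has the invariant extension property;
\item[(ii)] $G$ has common multiples;
\item[(iii)] no subgroup of $G$ has a spiral group as a homomorphic image;
\item[(iv)] each finitely generated subgroup of $G$ has a locally finite normal subgroup with totally positive quotient.
\end{itemize}
\end{theorem}

\begin{proof}
The equivalence (i) $\Leftrightarrow$ (ii) is Theorem \ref{equiv}, and (ii) $\Rightarrow$ (iii) follows from Propositions \ref{closure} and \ref{spiral}. A solvable virtually polycyclic group is polycyclic, so the quotients in (iv) are admissible. Hence (iv) $\Rightarrow$ (ii) follows from Theorem \ref{positive} and Proposition \ref{closure}.

(iii) $\Rightarrow$ (iv). We may assume that $G$ is finitely generated. We first prove the following claim.

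$(*)$ \emph{Let $B$ be an abelian normal subgroup of a quotient $\Gamma$ of $G$, and let $b\in B$, $t\in\Gamma$. Then the orbit of $b$ under $\langle t\rangle$ spans a finite-dimensional subspace of $B\otimes\Q$, on which $t$ has positive eigenvalues.}

Let $B_b$ be the subgroup generated by this orbit. Then $B_b\otimes\Q\cong\Q[X^{\pm1}]/(f)$ for a Laurent polynomial $f$, possibly zero. If the claim fails, $f$ vanishes at some $\zeta\in\C\setminus[0,\infty)$. Evaluation at $\zeta$ gives a homomorphism $\theta:B_b\to\C$ with $\theta(b)=1$ and $\theta(tb't^{-1})=\zeta\theta(b')$. If $t^n\in B_b$, then $t^n$ commutes with $b$ and $t$, whence $\zeta^n=1$ and $\theta(t^n)=0$. Therefore
\[
b't^n\longmapsto\bigl(z\mapsto\zeta^nz+\theta(b')\bigr)
\]
is a well-defined homomorphism of $\langle b,t\rangle$ onto $S_\zeta$. This contradicts (iii) and proves $(*)$.

Let $A$ be an abelian normal subgroup with $G/A$ virtually polycyclic. The group $G/A$ is finitely presented, so $A$ is a finitely generated $\Z[G/A]$-module. As a set, $G/A$ is a product of finitely many cyclic subgroups. Applying $(*)$ to these one after another, we see that $A\otimes\Q$ is finite-dimensional. Thus, above the torsion subgroup of $A$, the group $G$ has a finite series of normal subgroups whose factors are finite or torsion-free abelian of finite rank. By $(*)$ it acts on factors of the second kind with positive eigenvalues.

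It remains to move the finite factors to the bottom. Let $B\subset F$ be normal subgroups of a quotient of $G$, with $B$ torsion-free abelian of finite rank and $F/B$ finite. Elements of $F$ act on $B$ with finite order and positive eigenvalues, hence trivially. By Schur's theorem $[F,F]$ is finite. So the torsion elements of $F$ form a characteristic subgroup $F_0$, which is finite because $F_0\cap B=1$. The group $F/F_0$ is torsion-free abelian of finite rank. Replacing $B$ by $F_0$ interchanges the two kinds of factors. Finitely many such interchanges, together with $(*)$, give (iv).
\end{proof}

\begin{corollary}
A subgroup of $GL_n(\Z)$ has the invariant extension property if and only if it has a finite normal subgroup with totally positive quotient.
\end{corollary}

\begin{proof}
Either condition excludes free subgroups of rank two. For the first condition this holds because such a subgroup maps onto $S_{-1}$. By the Tits alternative \cite{Tits} the group is then virtually solvable. By Mal'cev's theorem \cite{SegBook}, solvable subgroups of $GL_n(\Z)$ are polycyclic. So Theorem \ref{main} applies, and locally finite subgroups are finite.
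\end{proof}

\begin{example}
Theorem \ref{main} and $(*)$ give the following criteria.

The group $\Z^n\rtimes_M\Z$, where $M\in GL_n(\Z)$, has the invariant extension property if and only if all eigenvalues of $M$ are positive. It fails for $M=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ and holds for $M^2$, that is, for a subgroup of index two.

For $\lambda>0$, the group generated by $x\mapsto x+1$ and $x\mapsto\lambda x$ has translation subgroup $\Z[\lambda^{\pm1}]$. It has the property if and only if $\lambda$ is algebraic and all its conjugates are positive. Thus the property holds for $\lambda=2$, $3/2$ and $2+\sqrt2$, and fails for $\lambda=\sqrt2$ and $\pi$.
\end{example}

The next example shows that this arithmetic appears for a natural action.

\begin{example}
Let $Y$ be the space of finitely supported signed measures on $\R$ of total mass zero, spanned by the differences of simple monetary lotteries. Invariance of a preference under the maps $x\mapsto\lambda x+c$, $\lambda>0$, means that it depends neither on initial wealth nor on the monetary unit. The maps with $\lambda$ rational and $c$ real form a metabelian group whose finitely generated subgroups are totally positive. So every compatible partial preference invariant under this group has an invariant regular weak extension.

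For all real $\lambda>0$ this is false. Choose a field embedding $\theta:\R\to\C$ with $\theta(\sqrt2)=-\sqrt2$. The cone
\[
P:=\Bigl\{y\in Y\ \Big|\ \int\theta\,dy=0,\ \int|\theta|^2\,dy>0\Bigr\}
\]
is invariant under all these maps. Let $t$ be the dilation by $\sqrt2$, and let $y:=\delta_1-\delta_{-1}$. Both integrals vanish at $(\sqrt2+t)y$, so this vector lies in $L_P$. In an invariant regular weak extension $H$, \eqref{sign} would put $y$, and hence its translate $y':=\delta_2-\delta_0$, in $L_H$. But $y'-y\in P$.
\end{example}

We now give the invariant counterpart of the analytical representation in \cite[Section 6]{Gor}. For an invariant compatible partial preference $\prec$ let $\mathcal U^G_\prec$ be the family of step-linear functions $u$ such that
\[
y\prec z\Rightarrow u(z-y)>0,\qquad y\sim z\Rightarrow u(z-y)=0,\qquad\operatorname{sgn}u(gy)=\operatorname{sgn}u(y)\quad(g\in G).
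\]

\begin{theorem}
Let $G$ satisfy the equivalent conditions of Theorem \ref{main}. For every invariant compatible partial preference $\prec$ the family $\mathcal U^G_\prec$ is nonempty, and
\begin{align*}
u(z-y)>0\ \text{ for all }u\in\mathcal U^G_\prec&\iff sy\prec sz\ \text{ for some }s\in\Sigma_G,\\
u(z-y)=0\ \text{ for all }u\in\mathcal U^G_\prec&\iff sy\sim sz\ \text{ for some }s\in\Sigma_G.
\end{align*}
In particular, $\prec$ is the intersection of its invariant regular weak extensions if and only if $sy\prec sz$ implies $y\prec z$ for all $s\in\Sigma_G$.
\end{theorem}

\begin{proof}
The members of $\mathcal U^G_\prec$ are the step-linear representations of the invariant regular weak extensions of $\prec$. So the family is nonempty, and both implications $\Leftarrow$ follow from \eqref{sign}.

Put $w:=z-y$, and suppose that $\Sigma_Gw$ meets neither $P$ nor $L_P$. Then the invariant convex cone generated by $P$ and $-w$ is asymmetric in $Y/L_P$. Extending it, we get $u\in\mathcal U^G_\prec$ with $u(w)<0$. Together with the implications already proved, this gives both implications $\Rightarrow$.
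\end{proof}

Finally, we carry the theorems of Pruss \cite{Pru} and of Rhemtulla and Formanek \cite{Rhe,For} over to the groups considered here.

\begin{corollary}
If $G$ satisfies the equivalent conditions of Theorem \ref{main}, every invariant strict partial order on a $G$-set extends to an invariant strict weak order. On an admissible group every left-invariant partial order extends to a left-invariant linear order.
\end{corollary}

\begin{proof}
In the vector space with the given set as a basis, consider the convex cone generated by the vectors $z-y$ with $y<z$. It is asymmetric, since every finite partially ordered set carries a strictly increasing real function. Extend it to an invariant weak preference, and restrict that preference to the basis.

An admissible group has a left-invariant linear order, obtained lexicographically from its series. Using this order to break the ties of the weak order proves the second assertion.
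\end{proof}

\begin{remark}
Some hypothesis on $G$ is needed in Theorem \ref{main}. An infinite finitely generated torsion group satisfies (iii) but not (i). To see this, take an infinite path of distinct elements $x_{n+1}=g_{i(n)}x_n$, where the $g_i$ form a finite symmetric generating set. Let $y_i\in\R^G$ be the indicator of $\{x_n\mid i(n)=i\}$. Then $\sum_i(y_i-g_iy_i)$ is the indicator of $\{x_0\}$, while each summand is annihilated by an element of $\Sigma_G$. By \eqref{sign} the pointwise order on $\R^G$ has no invariant weak extension.

We do not know whether Theorem \ref{main} holds for all solvable groups. The abelian normal subgroup with polycyclic quotient is used essentially in Lemma \ref{noeth}.
\end{remark}

\end{document}
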